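# Estimating an FBSDE with deterministic terminal time from one trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the generator and of $Z$ along a single trajectory of a Markovian FBSDE with deterministic terminal time. An estimator defined by a linear program attains the minimax rates, both at a given sampling time and uniformly over the trajectory. The powers of the sample size $n$ do not depend on the dimension. The uniform rates are governed by the length $\log n/\sqrt{n\log\log n}$, with a different logarithm for $Z$ in dimension one. In dimension at least two, passing to a random terminal time does not improve them. For a scalar Brownian forward process we also find the sharp constant and a confidence band attaining it.

## 1 Introduction

Since the work of Pardoux and Peng [12], BSDEs have been a basic tool in stochastic control and finance. Consider the FBSDE

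$$
\begin{cases}
X_t=x_0+\int_0^t b(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dW_s,\\[2pt]
Y_t=g(X_1)+\int_t^1 f(s,X_s,Y_s,Z_s)\,ds-\int_t^1 Z_s\,dW_s,
\end{cases}\tag{1.1}
$$

where $X$ and $W$ are $d$-dimensional and $Y$ is scalar. The functions $f$ and $g$ are unknown, and $(X,Y)$ is observed at $t_i=i/n$, $0\le i\le n$.

Su and Lin [13] and Chen and Lin [3] proposed kernel estimators for such models under stationarity-type assumptions. Ogihara and Stadje [11] treat parametric generators in an ergodic setting. Ji, Yu and Zhu [6] point out that the targets in (1.1) are functions of both time and state, which one trajectory cannot determine. They therefore use a random terminal time, for which the time variable disappears. Their estimator of the generator still needs an infinite horizon, and their estimator of $Z^2$ converges more slowly than $n^{-1/2}$.

Their objection is correct away from the observed path. We ask what happens on it. *How accurately does one trajectory of (1.1) determine the generator and $Z$ along that trajectory, and does a random terminal time help?*

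The key fact is that $Y_t=u(t,X_t)$ holds without error. Suppose that $u$ has parabolic smoothness $\beta>2$, and put

$$\rho_n=\frac{\log n}{\sqrt{n\log\log n}}.$$

For known $b$ and $\sigma$ we obtain the following minimax rates.

| Target | At one sampling time | Uniformly over sampling times |
|---|---|---|
| generator, $d\ge1$ | $n^{-(\beta-2)/2}$ | $\rho_n^{\beta-2}$ |
| $Z$, $d\ge2$ | $n^{-(\beta-1)/2}$ | $\rho_n^{\beta-1}$ |
| $Z$, $d=1$ | $n^{-(\beta-1)/2}$ | $\big((\log n)^{-1/\beta}\rho_n\big)^{\beta-1}$ |

The derivatives of $u$, including the hedging strategy $\nabla u=Z\sigma^{-1}$, are estimated without knowledge of any coefficient. For comparison, spot covariation estimators [5] give $\nabla u$ at the rate $n^{-1/4}$.

The length $\rho_n$ arises as follows. The worst parts of the sample are runs of points lying almost on a smooth hypersurface. For $k$ steps to do so while travelling a distance $R/\sqrt n$ costs about $k\log R+R^2/k$ in log-probability. The minimum over $k$ is of order $R\sqrt{\log R}$, and it reaches $\log n$ when $R/\sqrt n\asymp\rho_n$.

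The closest results on noiseless estimation concern independent designs [1] and point sets that fill a domain [9]. There the error is controlled by the holes in the design, and the uniform rate for independent points is $(\log n/n)^{\beta/d}$. These results do not apply to the graph of a diffusion, which fills no open set. Our estimator uses Whitney's compatibility conditions, as in the work of Fefferman and Klartag [4]. The use of many independent bumps to obtain a sharp uniform constant follows Korostelev [8].

Section 2 describes the models. Section 3 gives the estimators and their rates, and Section 4 the confidence band and the sharp constant. Section 5 contains the proofs.

## 2 Model setup and preliminaries

Write $a=\sigma\sigma^*$ and $\mathbb L=b\cdot\nabla+\frac12\operatorname{tr}(aD^2)$.

**Assumption 2.1.** The functions $b,\sigma$ are bounded and continuous on $[0,\infty)\times\mathbb R^d$, and Lipschitz in $x$ uniformly in $t$. The matrix $a$ is uniformly positive definite.

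This assumption is in force throughout.

**Lemma 2.2** (see [10]). *For $0<h\le1$, the conditional density of $h^{-1/2}(X_{t+h}-X_t)$ given $\mathcal F_t$ lies between $ce^{-C|y|^2}$ and $Ce^{-c|y|^2}$, where $c,C>0$ do not depend on $t,h$.*

For $\partial^\gamma=\partial_t^{\gamma_0}\partial_{x_1}^{\gamma_1}\cdots\partial_{x_d}^{\gamma_d}$, set $|\gamma|=2\gamma_0+\gamma_1+\dots+\gamma_d$. Put $\|(t,x)\|=|t|^{1/2}+|x|$ and $m=\lceil\beta\rceil-1$. Let $\mathcal P$ be the span of the monomials $(t,x)^\gamma$ with $|\gamma|\le m$, and let $T_zu\in\mathcal P$ be the Taylor polynomial of $u$ at $z$.

The class $\mathcal H^\beta(M)$ consists of the functions whose derivatives of order $|\gamma|\le m$ exist and satisfy

$$|\partial^\gamma u(z)|\le M,\qquad |\partial^\gamma(u-T_{z'}u)(z)|\le M\|z-z'\|^{\beta-|\gamma|}\quad\text{for all }z,z'.$$

For noninteger $\beta$ this is a ball of the usual Schauder space, in an equivalent norm. We always take $\beta>2$.

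### 2.1 BSDEs with deterministic terminal time

We assume that

$$(\partial_t+\mathbb L)u+f(t,x,u,\nabla u\,\sigma)=0,\qquad u(1,\cdot)=g,$$

has a solution $u\in\mathcal H^\beta(M)$. By Itô's formula, $Y_t=u(t,X_t)$ and $Z_t=(\nabla u\,\sigma)(t,X_t)$ solve (1.1). With the sign convention of [6], the targets are

$$\tilde f=-f(\cdot,\cdot,u,\nabla u\,\sigma)=(\partial_t+\mathbb L)u,\qquad \tilde Z=\nabla u\,\sigma,$$

evaluated at $z_i=(t_i,X_{t_i})$. Every $u\in\mathcal H^\beta(M)$ occurs, for instance with $f=-(\partial_t+\mathbb L)u$.

### 2.2 BSDEs with random terminal time

In the exit-time model of [6], the coefficients and $u$ do not depend on $t$. The terminal time $\tau$ is the exit time of $X$ from a bounded smooth domain $G\ni x_0$, and the sampling times are the $t_i<\tau$. We let $u$ range over the time-independent members of $\mathcal H^\beta(M)$. Each of them occurs with the strictly monotone generator $f(x,y,z)=u(x)-y-\mathbb Lu(x)$.

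## 3 Nonparametric estimation of the coefficients

A *field* is a family $P=(P_i)$ of elements of $\mathcal P$, one for each sampling time. It *interpolates* if $P_i(z_i)=Y_{t_i}$ for all $i$. Define

$$\mathsf N(P)=\max_{|\gamma|\le m,\ i\ne l}\ \max\left\{|\partial^\gamma P_i(z_i)|,\ \frac{|\partial^\gamma(P_i-P_l)(z_i)|}{\|z_i-z_l\|^{\beta-|\gamma|}}\right\}.$$

Let $\hat P$ be a measurably chosen interpolating field that minimizes $\mathsf N$. This is a linear program. It has no bandwidth and does not involve $M$, $b$ or $\sigma$. Set

$$\hat f_i=(\partial_t+\mathbb L)\hat P_i(z_i),\qquad \hat Z_i=(\nabla\hat P_i\,\sigma)(z_i).$$

We say that an estimator *attains the minimax rate $v_n$* for a loss if, for all large $n$:

- its expected loss is at most $CMv_n$ for every $u$ in the class;
- every estimator has expected loss at least $cMv_n$ for some $u$ in the class.

In the second condition, the estimator may use $b$, $\sigma$ and the whole continuous path of $X$.

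### 3.1 Estimation of the generator

**Theorem 3.1.** *Let $d\ge1$. The estimator $\hat f$ attains the minimax rate $n^{-(\beta-2)/2}$ for the loss $|\hat f_i-\tilde f(z_i)|$, with constants independent of $i$. It attains the minimax rate $\rho_n^{\beta-2}$ for the loss $\max_i|\hat f_i-\tilde f(z_i)|$.*

### 3.2 Estimation of $Z$

**Theorem 3.2.** *The estimator $\hat Z$ attains the minimax rate $n^{-(\beta-1)/2}$ for the loss $|\hat Z_i-Z_{t_i}|$, with constants independent of $i$. For the loss $\max_i|\hat Z_i-Z_{t_i}|$ it attains the minimax rate*

$$\rho_n^{\beta-1}\quad\text{if }d\ge2,\qquad\qquad\left(\frac{(\log n)^{1-1/\beta}}{\sqrt{n\log\log n}}\right)^{\beta-1}\quad\text{if }d=1.$$

### 3.3 Random terminal time

**Theorem 3.3.** *Consider the model of Section 2.2 with $d\ge2$ and $X=x_0+W$. For the uniform losses, $\hat f$ and $\hat Z$ attain the minimax rates $\rho_n^{\beta-2}$ and $\rho_n^{\beta-1}$. The upper bounds hold for every $X$ satisfying Assumption 2.1.*

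Thus, for $d\ge2$, removing the time variable does not gain even a logarithm.

### 3.4 Unknown forward coefficients

**Proposition 3.4.** *In (1.1), let $b,\sigma$ be unknown, with the entries of $a$ in a ball of $\mathcal H^\alpha$, $\alpha>0$. Fix $t\in(0,1)$, and put $i=\lfloor nt\rfloor$ and $v_n=n^{-\alpha/(2\alpha+2)}$.*

*(i) The quantity $|Z_{t_i}|^2$ can be estimated with error $O_p(v_n)$. No estimator has error $o_p(v_n)$ uniformly over $u$ and over an $\mathcal H^\alpha$-neighbourhood of $a=I$.*

*(ii) The quantity $(\tilde f-b\cdot\nabla u)(z_i)$ can be estimated with error $O_p(v_n+n^{-(\beta-2)/2})$. No estimator of $\tilde f(z_i)$ is consistent for all $b$ and $u$.*

The obstacle to estimating the generator on a finite horizon is therefore the forward drift.

## 4 Confidence bands and the sharp constant

Consider (1.1) with $d=1$, $X=x_0+\sigma W$ for a constant $\sigma>0$, and $\beta=2+s$ with $0<s\le1$. Let $\mathcal K(\Lambda,M)$ be the set of $u\in\mathcal H^{2+s}(M)$ such that

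$$|\tilde f(t,x)-\tilde f(t,x')|\le\Lambda|x-x'|^s\quad\text{for all }t,x,x'.$$

For a field $P$, put $F_i(P)=(\partial_t+\mathbb L)P_i(z_i)$. Call $P$ *admissible* if it interpolates, $\mathsf N(P)\le M$, and

$$|F_i(P)-F_l(P)|\le\Lambda|X_{t_i}-X_{t_l}|^s+(1+\sigma^2/2)M|t_i-t_l|^{s/2}\quad\text{for all }i,l.\tag{4.1}$$

Let $\underline f_i$ and $\overline f_i$ be the minimum and maximum of $F_i$ over admissible fields. The Taylor field of any $u\in\mathcal K(\Lambda,M)$ is admissible. Hence the intervals $[\underline f_i,\overline f_i]$ cover all the values $\tilde f(z_i)$ with probability one.

**Theorem 4.1.** *Let $C_*=\Lambda\big(\sigma^2/(8s)\big)^{s/2}$. For every $M$,*

$$\limsup_{n\to\infty}\ \rho_n^{-s}\sup_{u\in\mathcal K(\Lambda,M)}\mathbb E\max_i\frac{\overline f_i-\underline f_i}{2}\le C_*.$$

*Moreover, with the infimum taken over all estimators,*

$$\lim_{M\to\infty}\liminf_{n\to\infty}\ \rho_n^{-s}\inf_{\check f}\sup_{u\in\mathcal K(\Lambda,M)}\mathbb E\max_i|\check f_i-\tilde f(z_i)|=C_*.$$

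So $C_*$ is the smallest constant valid for all $M$, and the midpoints of the band attain it. We do not determine the best constant for a fixed $M$.

## 5 Proofs

Throughout, $n$ is large and

$$L=\log n,\qquad R_n=L/\sqrt{\log L},\qquad r_n=L^{-1/\beta}R_n.$$

Since $\beta>2$, we have $\sqrt L=o(r_n)$. We rescale by setting $S_t=\sqrt n\,X_{t/n}$, $\zeta_i=(i,S_i)$ and $\mathcal G_i=\mathcal F_{i/n}$. The exponential martingale inequality gives

$$\mathbb P\Big(\max_{i\le j}\|\zeta_{l+i}-\zeta_l\|>y\ \Big|\ \mathcal G_l\Big)\le Ce^{-cy^2/j},\qquad 1\le j\le n,\ y>0.\tag{5.1}$$

For a field $Q$, let

$$\omega_i(Q)=\max_{|\gamma|\le m}|\partial^\gamma Q_i(\zeta_i)|^{1/(\beta-|\gamma|)}.$$

Call $Q$ a *null field* if, for all $i,l$ and $|\gamma|\le m$,

$$Q_i(\zeta_i)=0,\qquad |\partial^\gamma(Q_i-Q_l)(\zeta_i)|\le\|\zeta_i-\zeta_l\|^{\beta-|\gamma|},\qquad\omega_i(Q)\le\sqrt n.$$

In particular,

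$$|Q_l(\zeta_i)|\le\|\zeta_i-\zeta_l\|^\beta.\tag{5.2}$$

Let $\omega_i^*$ be the maximum of $\omega_i(Q)$ over null fields. It depends only on $X$.

If $P,P'$ interpolate and $\mathsf N(P),\mathsf N(P')\le M$, then $(2M)^{-1}n^{\beta/2}(P_i-P_i')(t/n,x/\sqrt n)$ is a null field. This applies to $\hat P$ and the Taylor field of $u$, so

$$|\partial^\gamma(\hat P_i-u)(z_i)|\le2M\big(\omega_i^*/\sqrt n\big)^{\beta-|\gamma|}\le 2M.\tag{5.3}$$

We begin with five lemmas. The first two give the upper bounds.

**Lemma 5.1.** *There is an integer $N=N(d,\beta)$ with the following property. To each set $I$ of $kN+1$ consecutive indices one can attach a function $\xi_I$ of $(S_i)_{i\in I}$ with $\mathbb P(\xi_I>y)\le(Cy^{-c})^k$ for $y>0$. Whenever $I$ consists of sampling indices,*

$$\max_{i\in I}\omega_i^*\le C(\xi_I+D_I),\qquad D_I=\max_{i,l\in I}\|\zeta_i-\zeta_l\|.$$

**Proof.** Let $Q$ be a null field and $D=\|\zeta_i-\zeta_l\|$. Expanding $Q_l$ at $\zeta_l$ gives

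$$|\partial^\gamma Q_i(\zeta_i)|\le D^{\beta-|\gamma|}+\sum_{|\gamma+\nu|\le m}\omega_l(Q)^{\beta-|\gamma|-|\nu|}D^{|\nu|}.$$

Hence

$$\omega_i^*\le C(\omega_l^*+\|\zeta_i-\zeta_l\|).\tag{5.4}$$

Let $p=\dim\mathcal P$ and $N=p(m+1)$. There are $y_1,\dots,y_N\in\mathbb R^d$ such that no nonzero element of $\mathcal P$ vanishes at all the points $(j,y_j)$. Indeed, suppose that $P\ne0$ vanishes at the points chosen so far. Then $P(j,\cdot)\not\equiv0$ for one of the next $m+1$ integers $j$, and a suitable $y_j$ lowers the dimension of the space of such $P$.

Consequently, some $p\times p$ minor $V(y)$ of the matrix of monomials at the points $(j,y_j)$ is a nonzero polynomial in $y=(y_1,\dots,y_N)$. Now take $y_j=S_{l+j}-S_l$. By (5.2) and Cramer's rule,

$$\max_\gamma|\partial^\gamma Q_l(\zeta_l)|\le \frac{C(1+|y|)^C}{|V(y)|}.$$

Therefore

$$\omega_l^*\le\xi_l:=\left(1+\frac{C(1+|y|)^C}{|V(y)|}\right)^{1/(\beta-m)}.$$

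By Lemma 2.2, the conditional density of $y$ is bounded by a multiple of a fixed Gaussian density. Under a nondegenerate Gaussian law, a nonzero polynomial satisfies $\mathbb P(|V|\le\varepsilon)\le C\varepsilon^{c}$ (see [2]). It follows that $\mathbb P(\xi_l>x\mid\mathcal G_l)\le Cx^{-c}$ for $x>0$.

Let $\xi_I$ be the minimum of $\xi_l$ over $l=\min I+jN$, $0\le j<k$. Each $\xi_l$ is $\mathcal G_{l+N}$-measurable, so successive conditioning gives the tail bound. The other assertion follows from (5.4). ∎

**Lemma 5.2.** *(i) In the model (1.1), for all $i$ and $y\ge2$,*

$$\mathbb P(\omega_i^*>y)\le C\exp\big(-cy\sqrt{\log y}\big).$$

*(ii) In both models, the following holds with probability at least $1-n^{-\beta}$. First, $\max_i\omega_i^*\le CR_n$. Second, if $d=1$, every null field satisfies*

$$|\partial_x^jQ_i(\zeta_i)|\le Cr_n^{\beta-j}\quad\text{for all }i\text{ and }j\le m.\tag{5.5}$$

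**Proof.** (i) We may assume that $y$ is large and $y\le\sqrt n$. Choose $I\ni i$ inside $\{0,\dots,n\}$ with $k=\lceil y/\sqrt{\log y}\rceil$. By Lemma 5.1 and (5.1), the probability is at most $(Cy^{-c})^k+Ce^{-cy^2/k}$, which gives the claim.

(ii) Let $k=\lceil KL/\log L\rceil$. Choose first $K$ and then $K'$ large. By Lemma 5.1, (5.1) and a union bound, with probability at least $1-n^{-\beta}/2$, every set $I\subset[0,n^2]$ of $kN+1$ consecutive indices satisfies

$$\xi_I\le\sqrt L,\qquad D_I\le K'R_n,\qquad\max_{l\in I}|S_{l+1}-S_l|\le K'\sqrt L.$$

In the model (1.1), every sampling index lies in such a set of sampling indices. In the exit-time model this holds when $kN<n\tau\le n^2$. That event fails with probability $o(n^{-\beta})$, by (5.1) and the exponential tail of $\tau$. Lemma 5.1 now gives $\max_i\omega_i^*\le CR_n$.

Let $d=1$ and $i\in I$. If $|S_l-S_i|\le r_n$ for all $l\in I$, then $D_I\le Cr_n$. Thus $\omega_i^*\le Cr_n$, and (5.5) holds.

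Otherwise the walk travels a distance $r_n$ from $S_i$ within $I$, using steps of size $o(r_n)$. There are then $m+1$ indices $l\in I$ whose positions lie within $r_n$ of $S_i$ and are at least $r_n/(2m+2)$ apart. For these indices, (5.2) and the bound $\omega_i^*\le CR_n$ give

$$|Q_i(i,S_l)|\le|Q_i(\zeta_l)|+C\sum_{|\gamma|\le m,\ \gamma_0\ge1}R_n^{\beta-|\gamma|}k^{\gamma_0}r_n^{\gamma_1}\le Cr_n^\beta+CkR_n^{\beta-2}\le Cr_n^\beta.$$

Lagrange interpolation of the univariate polynomial $Q_i(i,\cdot)$ gives (5.5). ∎

**Lemma 5.3.** *Let $U$ be smooth, with $|\partial^\gamma U|\le r^{\beta-|\gamma|}$ for all $|\gamma|\le m+2$ and some $0<r\le\sqrt n$. Then $n^{-\beta/2}U(nt,\sqrt n\,x)\in\mathcal H^\beta(C)$.*

**Proof.** The bounds on the derivatives are immediate, and the remainder condition is invariant under the rescaling. Consider the Taylor remainder of $\partial^\gamma U$ at distance $D$. If $D\ge r$, each of its terms is at most $CD^{\beta-|\gamma|}$. If $D<r$, expand first in $t$ and then in $x$. The remainder is at most $C\sum_{j=m+1}^{m+2}D^{j-|\gamma|}r^{\beta-j}\le CD^{\beta-|\gamma|}$. ∎

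For the lower bounds, $u$ must be chosen independently of $X$, so we cannot simply use a function that vanishes on the sample. Instead, small bumps will conceal the signs of large ones.

Fix a smooth even $\psi$, supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. We use priors

$$u(t,x)=\mu\,n^{-\beta/2}U(nt,\sqrt n\,x),\qquad U=\sum_q\theta_q\Phi(\cdot-q)+\sum_p\eta_p\psi_p.\tag{5.6}$$

The $\theta_q$ are fair signs and the $\eta_p$ are uniform on $[-1,1]$. All are independent of each other and of $X$. The translates of $\Phi$, called *cells*, have disjoint supports. The small bumps are $\psi_p=\psi(t-p)$, $p\in\mathbb Z$, in the model (1.1), and $\psi_p=\psi(|x-p|)$, $p\in\mathbb Z^d$, in the exit-time model.

**Lemma 5.4.** *Suppose that finitely many cells are selected as a function of $X$, and that each selected cell $q$ has the following properties.*

*(a) If $\phi_{qi}:=\Phi(\zeta_i-q)\ne0$, then $|\phi_{qi}|\le1$, and some $\psi_p$ equals $1$ at $\zeta_i$ and $0$ at all other sample points.*

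*(b) At some sampling time determined by $X$, the target equals $\theta_qA_q$, where $A_q$ is determined by $X$ and $|A_q|\ge A$.*

*Then the Bayes risk for the uniform loss is at least $A\,\mathbb E(1-2^{-B})$. Here, given $X$, the variable $B$ is a sum of independent Bernoulli variables with means $\prod_i(1-|\phi_{qi}|)$, one for each selected cell.*

**Proof.** Reveal $X$ and the signs of all unselected cells. The information on a selected sign then consists of the values $\theta_q\phi_{qi}+\eta_{p(i)}$ with $\phi_{qi}\neq 0$. Call the cell *blind* if each of them has modulus at most $1-|\phi_{qi}|$. This has the stated probability, independently over cells.

On a blind cell the two signs have equal likelihood. The signs of the $B$ blind cells are therefore independent and fair under the posterior. For any estimate, one of the two signs gives an error of at least $A$. ∎

The condition on $\psi_p$ in (a) holds automatically in the model (1.1).

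**Lemma 5.5.** *Fix $K>0$, and put*

$$k=\lfloor\delta L/\log L\rfloor,\qquad R=k\lceil\sqrt{\log L}\,\rceil,\qquad\varepsilon=L^{-\beta-1},$$

*where $\delta>0$ is a sufficiently small constant. Let $y_0=S_l,y_1,\dots,y_{3k}$ be $\mathcal G_l$-measurable points with $|y_j-y_{j-1}|\le KR/k$. Then*

$$\mathbb P\big(|S_{l+j}-y_j|\le\varepsilon\text{ for all }j\le3k\mid\mathcal G_l\big)\ge n^{-1/10}.$$

**Proof.** By Lemma 2.2, each step succeeds with conditional probability at least $c\varepsilon^de^{-CR^2/k^2}\ge L^{-C'}$. The constant $C'$ does not depend on $\delta$, so $\delta\le1/(30C')$ suffices. ∎

**Proof of Theorems 3.1 and 3.2.** The upper bounds follow from (5.3) and Lemma 5.2, using (5.5) for $Z$ when $d=1$. The exceptional event in Lemma 5.2(ii) contributes at most $CMn^{-\beta}$.

For the lower bounds, scale $U$ as in (5.6) with $\mu=cM$. Lemma 5.3 will ensure that $u\in\mathcal H^\beta(M)$.

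*Step 1: one sampling time.* The two functions $U=\pm(t-i)\psi(t-i)$ give the same data, and $\tilde f(z_i)=\pm\mu n^{-(\beta-2)/2}$.

For $Z$, take $U=\psi(t-i)\sin(x_1+\vartheta)$ with $\vartheta$ uniform on $[0,2\pi]$. Given $X$ and the data, $\cos(S_i^1+\vartheta)$ has a fair sign. Its mean modulus is $2/\pi$, so the Bayes risk is at least $c\mu n^{-(\beta-1)/2}$.

*Step 2: the cells for the uniform loss.* Take $k,R,\varepsilon$ from Lemma 5.5, with $K$ large depending on $d$. Put $r=(kR^{\beta-2})^{1/\beta}$, so that $R\asymp R_n$ and $r\asymp r_n$. By (5.1), we can choose an integer $J\asymp R^2$ such that the walk moves less than $R/2$ during $J$ steps with conditional probability at least $1/2$.

Let $\chi$ be smooth, supported in $\{|t|<1,|x|<1\}$ and equal to $1$ near the origin. Let $\varsigma$ be smooth, odd and nondecreasing, equal to the identity near $0$ and to $1$ on $[2,\infty)$. Define

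$$h(x_1)=\frac k2\Big(\frac{x_1}{2R}+\varsigma\Big(\frac{x_1}{r}\Big)\Big),$$

$$\Phi_1=R^{\beta-2}\big(t-h(x_1)\big)\chi\Big(\frac tJ,\frac xR\Big),\qquad\Phi_2=R^{\beta-1}x_2\,\chi\Big(\frac tJ,\frac xR\Big).$$

We use $\Phi_2$ for $Z$ when $d\ge2$, and $\Phi_1$ in all other cases. The cells are centred at the points of $J(2\mathbb Z+1)\times4R\mathbb Z^d$.

The part of $\Phi_1$ containing $\varsigma$ is $-\frac12r^\beta\varsigma(x_1/r)\chi(t/J,x/R)$. Up to a constant, it satisfies the hypothesis of Lemma 5.3 at scale $r$. The rest of $\Phi_1$, and $\Phi_2$, satisfy it at scale $R$, and the small bumps at scale $1$. The supports within each family are disjoint, so $u\in\mathcal H^\beta(M)$.

Both functions vanish at the points $(j,y_j)$, where $y_j=h^{-1}(j)e_1$ and $|j|\le k$. These points satisfy $y_0=0$, $y_{\pm k}=\pm2Re_1$ and $|y_{j+1}-y_j|\le4R/k$. For $t=0$ and $|x|\le\varepsilon$,

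$$\partial_t\Phi_1=R^{\beta-2},\quad D^2\Phi_1=0,\quad|\partial_{x_1}\Phi_1|\ge\tfrac12r^{\beta-1},\quad|\nabla\Phi_2|=R^{\beta-1}.\tag{5.7}$$

Both spatial gradients are bounded everywhere by $CR^{\beta-1}$.

*Step 3: crossing a cell.* Consider the time window of a row of cells, and shift time so that it is $[-J,J]$. Given $S_{-J}$, choose $q\in4R\mathbb Z^d$ with $3R\le q_1-S^1_{-J}<7R$ and with its other coordinates within $2R$ of those of $S_{-J}$. Select this cell if the walk does the following.

1. It moves less than $R/2$ until time $-2k$.
2. It follows, within $\varepsilon$, $k$ equal steps to $q+y_{-k}$ and then the points $q+y_j$, $|j|\le k$.
3. It moves less than $R/2$ between times $k$ and $J$.

By Lemma 5.5, this has conditional probability at least $n^{-1/10}/4$. There are $\lfloor n/(2J)\rfloor$ windows, so some cell is selected with probability tending to one.

For a selected cell, only the times $|j|\le k$ can have $\phi_{qj}\ne0$, and

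$$\sum_j|\phi_{qj}|\le CkR^{\beta-1}\varepsilon\to0.$$

Hence $\mathbb P(B\ge1)\to1$ in Lemma 5.4. All derivatives of the small bumps vanish at integer times. By (5.7), condition (b) holds at the central time with

$$A=cM\rho_n^{\beta-2},\qquad A=cM(r_n/\sqrt n)^{\beta-1},\qquad A=cM\rho_n^{\beta-1}$$

for the generator, for $Z$ with $d=1$, and for $Z$ with $d\ge2$, respectively. For the generator, the drift term has relative size $O(R/\sqrt n)$ and is negligible. Lemma 5.4 completes the proof. ∎

**Proof of Theorem 3.3.** The upper bounds follow from (5.3) and Lemma 5.2(ii).

For the lower bounds, let $x_0=0$, so that $S$ is a standard Brownian motion. Keep $k,R,\varepsilon,\chi$ from the preceding proof, and put

$$\Phi(x)=R^{\beta-j}x_2^j\,\chi(0,x/R),$$

with $j=1$ for $Z$ and $j=2$ for the generator. Use (5.6) with $\mu=cM$, $q\in4R\mathbb Z^d$ and $p\in\mathbb Z^d$, restricted to $|p|,|q|\le n^{0.49}$. Then $u$ is time-independent, belongs to $\mathcal H^\beta(M)$ and vanishes near $\partial G$. We need a cell that is crossed once and contains no other sample point.

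Put $\lambda=n^{1/10}$. A *trial* starts at an integer time $\nu$ with $S^1_\nu=\max_{i\le\nu}S_i^1$. Choose $q$ from $S_\nu$ as in Step 3. The trial succeeds if both of the following occur.

1. The walk follows, within $\varepsilon$, $k$ equal steps to $q-2Re_1$ and then $2k$ equal steps to $q+2Re_1$.
2. The process $S^1$ then reaches $q_1+\lambda$ before $q_1+3R/2$.

By Lemma 5.5 and the gambler's ruin formula, the conditional probability of success is at least $n^{-1/5}$. The first trial starts at time $0$. Each later one starts at the first eligible time after its predecessor is decided.

With probability tending to one, all of the following hold on $[0,n^{9/10}]$: the oscillation of $S$ on every unit interval is at most $L$, we have $|S|\le n^{0.46}$, and $S^1$ reaches $3n^{2/5}$. On this event the running maximum of $S^1$ grows by at most $2\lambda$ between the starts of consecutive trials. So at least $n^{3/10}$ trials are completed. With probability tending to one, a success therefore occurs before $|S|$ exceeds $n^{0.46}$, and in particular before the exit time.

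At the end of the first successful trial, $(S^1,S^2)$ is at distance at least $\lambda$ from $(q_1,q_2)$. Fix $K_G>\operatorname{diam}G$. By the strong Markov property and the annulus formula for planar Brownian motion, this distance reaches $K_G\sqrt n$ before $2R$ with probability at least

$$\frac{\log(\lambda/(2R))}{\log(K_G\sqrt n/(2R))}\longrightarrow\frac15.$$

By then $X$ has left $G$.

Select $q$ on this event, which has probability at least $1/6$. The only sample points within distance $R+1$ of $q$ belong to the crossing. They lie within $\varepsilon$ of distinct points of $\mathbb Z^d$, because $R/k$ is an integer. Hence condition (a) of Lemma 5.4 holds, and again $\sum_i|\phi_{qi}|\to0$.

Near the origin, $|\nabla\Phi|=R^{\beta-1}$ if $j=1$, and $\frac12\operatorname{tr}D^2\Phi=R^{\beta-2}$ if $j=2$. So (b) holds with $A=cM\rho_n^{\beta-j}$, and Lemma 5.4 applies. ∎

**Proof of Proposition 3.4.** Let $h=n^{-1/(\alpha+1)}$. For $i\le l<i+nh$, regress the entries of $n(X_{t_{l+1}}-X_{t_l})(X_{t_{l+1}}-X_{t_l})^*$ by least squares on the monomials of parabolic degree less than $\alpha$ in

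$$\big((t_l-t_i)/h,\ (X_{t_l}-X_{t_i})/\sqrt h\big).$$

Let $\hat a$ be the intercept.

The normalized Gram matrix converges in law to the Gram matrix of these monomials along the graph of a Brownian motion with covariance $a(t,X_t)$. By the argument with the minor $V$ in Lemma 5.1, almost surely no nonzero polynomial vanishes on this graph. The inverse Gram matrix is therefore $O_p(1)$.

The response has conditional mean $a(z_l)+O(n^{-(\alpha\wedge1)/2})$ and bounded conditional variance. The Taylor remainder of $a$ is $O_p(h^{\alpha/2})$ over the window. The regressors are adapted and have bounded second moments, so the martingale term is $O_p((nh)^{-1/2})$. Thus $\hat a-a(z_i)=O_p(v_n)$.

Insert $\hat a$ and the derivatives of $\hat P_i$ into $\nabla u\,a\,\nabla u^*$ and $\partial_tu+\frac12\operatorname{tr}(aD^2u)$. Together with (5.3) and Lemma 5.2(i), this proves both upper bounds.

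For the negative statements, take $u=c\sin x_1$. With $b=0$, compare $a=I$ and $a=\big(1+ch^{\alpha/2}\psi((\cdot-t_i)/h)\big)I$. The Kullback–Leibler divergence between the laws of the samples is $O(nh^{1+\alpha})=O(1)$. The two values of $|Z_{t_i}|^2$ differ by $c^3v_n\cos^2X^1_{t_i}$, and $\cos X_t^1\ne0$ almost surely. The two-point testing bound proves (i).

With $a=I$, the drifts $0$ and $e_1$ give equivalent laws of $(X,Y)$ on $[0,1]$. A limit in probability under one law is thus also a limit under the other. The two functions $\tilde f$ differ by $c\cos x_1$, which proves (ii). ∎

**Proof of Theorem 4.1.** Dividing $x$ by $\sigma$ replaces $\Lambda$ by $\Lambda\sigma^s$ and changes the bounds involving $M$ by constant factors. We may therefore take $\sigma=1$. The steps $v_j=S_j-S_{j-1}$ are then independent standard normal variables.

*Step 1: a large time derivative constrains the next step.* Fix $0<\delta<s/3$, put $p=L^{-s+2\delta}$, and work on the event of Lemma 5.2(ii). In coordinates centred at $\zeta_l$, a null field has the form

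$$Q_l=c_0t+c_1x+c_2x^2,\qquad|c_2|\le Cr_n^s\le CL^{s-s/3}.$$

Write $v_1,v_2,v_3$ for the three steps following $l$, and $x_j=v_1+\dots+v_j$, with $x_0=0$. Suppose that $|c_0|>L^{s-\delta}$ and that $|v_j|\le\log L$ for $j=1,2,3$.

By (5.2), $Q_l(j,x_j)=O((\log L)^3)$. Subtracting consecutive values gives

$$v_j\ell_j=1+O(e),\qquad\ell_j=-\frac{c_1+c_2(x_{j-1}+x_j)}{c_0},\qquad e=L^{-s+\delta}(\log L)^3.$$

Thus $|\ell_j|\ge1/(2\log L)$, while $|\ell_j-\ell_1|=o(1/\log L)$. It follows that $v_2/v_1$ and $v_3/v_1$ lie in $[0.9,1.1]$. Since $\ell_j$ is affine in $x_{j-1}+x_j$, we obtain

$$\frac1{v_3}-\frac1{v_2}-\frac{v_2+v_3}{v_1+v_2}\Big(\frac1{v_2}-\frac1{v_1}\Big)=O\Big(\frac e{|v_1|}\Big).$$

On the stated range, the derivative of the left side in $v_3$ has modulus at least $1/(2v_1^2)$. Hence $v_3$ lies in a set $E(v_1,v_2)$ of measure at most $Ce\log L\le p$. This set does not depend on $Q$. For pairs $(v_1,v_2)$ outside the stated ranges we take it to be empty.

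Call $l$ *exceptional* if one of its three following steps exceeds $\log L$ in modulus, or if the third lies in the set $E$ determined by the first two. At every other index, every null field satisfies

$$|c_0+c_2|\le CL^{s-\delta}=o(R_n^s).\tag{5.8}$$

*Step 2: the distance to a nonexceptional index.* Define $\lambda>0$ by $e^{\lambda^2/2}=1/(4p)$. Suppose that the steps are independent normal variables with variance one and any means in $[-\lambda,\lambda]$. Each step exceeds $\log L$ in modulus with probability at most $p^3$. Given the past, it falls in its set $E$ with probability at most $p$.

A run of $j$ consecutive indices involves $j+2$ steps. If all these indices are exceptional and exactly $w$ of the steps are large, then at least $j-3w$ other steps fall in their sets $E$. Summing over the positions of the large steps gives

$$\mathbb P(j\text{ given consecutive indices are exceptional})\le2^{j+2}p^j.\tag{5.9}$$

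Let $R=(1+\delta)L/(2\lambda)$. Fix $l<i<l'$ and put $j=l'-l-1$. Consider the event that all indices strictly between $l$ and $l'$ are exceptional, and that $|S_i-S_l|$ and $|S_{l'}-S_i|$ are both at least $R$. For each of the four choices of signs, tilt the steps on the two sides of $i$ by $\pm\lambda$. By (5.9), the event has probability at most

$$4e^{-2\lambda R}e^{(j+1)\lambda^2/2}\,2^{j+2}p^j=4p^{-1}2^{-j}n^{-1-\delta}.$$

The sum over $(l,i,l')$ tends to zero. By (5.9) again, with probability tending to one there is no exceptional run of length $\lfloor L\rfloor$.

So, with probability tending to one, each $i\in[2L,n-2L]$ has a nonexceptional index $l$ with $|l-i|\le L$ and $|S_l-S_i|\le R$.

*Step 3: the width of the band.* Half the difference of two admissible fields satisfies (4.1), and after rescaling it is $M$ times a null field. By (5.8) and Step 2,

$$\frac{\overline f_i-\underline f_i}2\le n^{-s/2}\big(\Lambda R^s+CML^{s/2}+o(R_n^s)\big),\qquad2L\le i\le n-2L.$$

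For the remaining $O(L)$ indices, Lemma 5.2(i) gives $\omega_i^*\le\sqrt L$ simultaneously, with probability tending to one. Their half-widths are then $o(\rho_n^s)$.

The maximal half-width is always at most $CM$. It is at most $CM\rho_n^s$ outside an event of probability $n^{-\beta}$. We may therefore take expectations, uniformly in $u$. Since

$$R/R_n\to(1+\delta)/\sqrt{8(s-2\delta)},$$

letting $\delta\to0$ proves the first assertion. It also bounds the limit in the second assertion by $C_*$.

*Step 4: a prior with the correct Hölder constant.* Fix a small $\delta>0$, and now set

$$v=\sqrt{2s\log L},\qquad k=\Big\lfloor\frac{(1-\delta)L}{4s\log L}\Big\rfloor,\qquad R=kv,\qquad\varepsilon=L^{-s}.$$

Then $R/R_n\to(1-\delta)/\sqrt{8s}$.

By shrinking and mollifying $(1-|x|^s)_+$, choose a smooth $\varphi\ge0$ with $s$-Hölder constant at most $1-\delta$, with $\varphi(0)\ge1-2\delta$, and with support in $[-1+\delta',1-\delta']$ for some $\delta'>0$. Choose a smooth $w$ supported in $(-1,1)$, with $|w'|\le1$ and $w(t)=t$ near $0$. For a constant $0<\kappa<1/2$, put

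$$\Phi(t,x)=\kappa R^{2+s}\,w\Big(\frac{t-x/v}{\kappa R^2}\Big)\varphi\Big(\frac xR\Big).$$

In the variables $t'=t/R^2$ and $x'=x/R$,

$$R^{-s}\big(\partial_t+\tfrac12\partial_x^2\big)\Phi=w'(t'/\kappa)\varphi(x')+\tfrac\kappa2w(t'/\kappa)\varphi''(x')+o(1),$$

where the error tends to zero in $C^1$ and is supported in $|x'|\le1$.

Fix $\kappa$ small enough. For large $n$, the function $(\partial_t+\frac12\partial_x^2)\Phi$ then has spatial $s$-Hölder constant at most $1$, and hence modulus at most $R^s$. It is at least $(1-3\delta)R^s$ when $t=0$ and $|x|\le\varepsilon$.

Let $J=\lceil R^2\rceil$ and $K=2+2^{1/s}$. Use (5.6) with $\mu=\Lambda$ and cells centred on $J(2\mathbb Z+1)\times KR\mathbb Z$. Simultaneous cells are at least $2^{1/s}R$ apart, and the small bumps depend only on time. Therefore $\tilde f$ has spatial Hölder constant at most $\Lambda$. By Lemma 5.3, $u\in\mathcal K(\Lambda,M)$ once $M$ exceeds a constant depending only on $\delta$, $s$ and $\Lambda$.

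*Step 5: many blind cells.* In a window $[-J,J]$, choose a spatial centre $q$ with $2R\le q-S_{-J}<(K+2)R$. Select this cell if:

1. $S$ stays below $q-(1-\delta')R$ on $[-J,-k]$;
2. $|S_j-q-jv|\le\varepsilon$ for all integers $|j|\le k$;
3. $S$ stays above $q+(1-\delta')R$ on $[k,J]$.

By the reflection principle, the first condition together with the case $j=-k$ of the second has conditional probability at least $c\varepsilon/R$. Each of the next $2k$ steps succeeds with conditional probability at least $c\varepsilon e^{-v^2/2}=cL^{-2s}$. The third condition then has probability at least $c$. A cell is thus selected with conditional probability at least $n^{-1+\delta-o(1)}$.

In a selected cell, at most $2k+1$ of the $\phi_{qj}$ are nonzero, and $|\phi_{qj}|\le R^s\varepsilon/v\le1/2$. It is blind with probability at least $2^{-2k-1}=n^{-o(1)}$. There are $n^{1-o(1)}$ windows, so $B\to\infty$ in probability.

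By Lemma 5.4, the Bayes risk is at least

$$(1-o(1))\,\Lambda(1-3\delta)(R/\sqrt n)^s=(1-o(1))(1-3\delta)(1-\delta)^s\,C_*\rho_n^s.$$

Letting $M\to\infty$ and then $\delta\to0$ completes the proof. ∎
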